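# The Complexity of Approximately Solving Risk-Sensitive Influence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence diagrams of bounded treewidth and bounded variable cardinality admit a fully polynomial-time approximation scheme when the goal is to maximize the expected total reward. We ask which attitudes toward risk preserve this property. We show that, unless FPT = W[1], the expected utility of the total reward admits such a scheme exactly when the utility curve is a sum of polynomials times exponentials. Every other continuous curve, and also the conditional value at risk, can still be optimized to within an additive error $\epsilon$ in time $f(\epsilon)N^{O(1)}$, where $N$ is the size of the diagram. For the conditional value at risk the running time is also bounded by $N^{O(1/\sqrt{\epsilon})}$, and the square root is optimal under the exponential time hypothesis.

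## 1 INTRODUCTION

Limited memory influence diagrams describe decision problems in which each decision is based on a prescribed, and usually small, set of observations [13]. Finding an optimal strategy is NP-hard even at bounded treewidth [7]. Mauá, de Campos and Zaffalon [16] proved two positive results. Any number of value variables can be merged into one at a small cost in treewidth, and there is a fully polynomial-time approximation scheme (FPTAS) when both the treewidth and the cardinalities are bounded.

Both results concern a decision maker who is neutral toward risk in the total reward $T$. A decision maker who cares about risk maximizes instead $\mathrm{E}[u(T)]$ for a nonlinear curve $u$, or a tail criterion such as the conditional value at risk (CVaR). With a single value variable, $u$ can be absorbed into the reward table. With many, merging does not help, since it preserves only the mean of $T$. One can add variables that carry a discretized running total, but their cardinality grows with the precision, and the cardinality appears in the exponent of the running time.

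Earlier work treats neighboring cases. Exponential utility factorizes over rewards and so lends itself to dynamic programming [11]. In Markov decision processes, CVaR can be optimized by letting the policy observe the accumulated reward [3], which a limited memory strategy cannot do. Herrala, Terho and Oliveira [10] optimize CVaR in influence diagrams by mixed-integer programming, without a polynomial time bound. Closest to our work, Li and Deshpande [14] and Li and Yuan [15] give additive approximation schemes for the expected utility of a sum of *independent* random weights, with a polynomial whose degree grows with $1/\epsilon$. The former do so by approximating $u$ with a short sum of exponentials.

In this paper we determine the curves $u$ for which the FPTAS survives. Assuming FPT $\neq$ W[1], they are exactly the exponential polynomials. Thus Bell's one-switch utilities [4] admit an FPTAS, whereas $\sqrt{x}$ and $\log(1+x)$ do not, even on chains. We then show how to compute one list of strategies that approximates every reward distribution attainable by a pure strategy. This gives additive schemes for all continuous curves, for CVaR and for the probability of reaching a target. The rewards may be correlated, and the degree of the polynomial does not depend on $\epsilon$. For the last two criteria the running times are also bounded by $N^{O(\epsilon^{-1/2})}$ and $N^{O(\epsilon^{-1})}$, and we prove that neither power of $\epsilon$ can be improved under the exponential time hypothesis.

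## 2 INFLUENCE DIAGRAMS AND RISK

Suppose that two agents each bet on the same toss of a fair coin, and that a correct bet pays $1/2$. Every strategy has expected total reward $1/2$. Yet opposite bets yield $1/2$ for sure, while equal bets yield either $0$ or $1$. A risk-averse team prefers the former, although each agent's reward has the same distribution in both cases.

An *influence diagram* is a directed acyclic graph over chance, decision and value variables, in which value variables have no children. Each chance variable $C$ has a table $P(C|\mathtt{Pa}(C))$, and each value variable $V$ has a table of rewards $U_V(\mathtt{Pa}(V))$. All entries are rational, and $N$ denotes the size of the diagram in bits. A *strategy* $\mathcal S$ specifies a policy $P(D|\mathtt{Pa}(D))$ for each decision variable $D$. It is *pure* if all its policies are deterministic. The product of the probability tables and policies is a distribution $P_{\mathcal S}$ over *outcomes*, that is, assignments to the chance and decision variables. Neither no-forgetting nor an order on the decisions is required.

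An outcome is *possible* if it has a positive entry in the table of every chance variable. We choose units so that all rewards lie in $[0,1]$ and the *total reward* $T=\sum_V U_V$ is at most one in every possible outcome.

A *tree decomposition* is a tree whose nodes carry sets of chance and decision variables, called bags. Each such variable occurs together with its parents in some bag, the parents of each value variable occur together in some bag, and the bags containing any given variable form a subtree. The *treewidth* is the least possible size of a largest bag, minus one. Throughout, the treewidth is at most $\omega$, and chance and decision variables have at most $\kappa$ values. Both bounds are constants, on which the $O(\cdot)$ notation may depend.

### 2.1 Risk-Sensitive Strategy Selection

A *utility curve* is a continuous, nondecreasing and nonconstant function $u:[0,1]\to[0,\infty)$. The curve is fixed and is not part of the input. We assume that, for rational $x$, the value $u(x)$ can be computed to within $\eta$ in time polynomial in $1/\eta$ and the length of $x$. Let $\mathrm{MEU}=\max_{\mathcal S}\mathrm{E}_{\mathcal S}[u(T)]$. An *FPTAS for $u$* finds, in time polynomial in $N/\epsilon$, a strategy with $\mathrm{MEU}\le(1+\epsilon)\mathrm{E}_{\mathcal S}[u(T)]$. Such a strategy has *additive error* at most $\epsilon u(1)$. We always take $0<\epsilon\le 1/2$.

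A curve is an *exponential polynomial* if it is a finite sum $\sum_j P_j(x)e^{\lambda_jx}$, where the $P_j$ are polynomials and complex constants are allowed. Equivalently, it solves a nontrivial homogeneous linear differential equation with constant coefficients.

We consider two further criteria. Write $x_+=\max(x,0)$. For fixed rational $0<\beta<1$, the mean of the worst $\beta$ fraction of the distribution of $T$ is

$$\mathrm{CVaR}_\beta=\max_{t}\left\{t-\beta^{-1}\mathrm{E}[(t-T)_+]\right\}.\tag{1}$$

The maximum is attained at any $t$ with $P(T<t)\le\beta\le P(T\le t)$ [18]. The *target problem* asks, given $t$ and $\epsilon$, for a strategy $\mathcal S$ with

$$P_{\mathcal S}(T\ge t-\epsilon)\ge\max_{\mathcal S'}P_{\mathcal S'}(T\ge t)-\epsilon.$$

A randomized strategy induces a mixture of the distributions induced by pure strategies, as one sees by sampling each row of each policy in advance. Expected utility, CVaR and $P(T\ge t)$ are convex functions of the distribution, so each is maximized by a pure strategy.

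## 3 HARDNESS ON CHAINS

A *chain* is a diagram whose chance variables form a directed path. Each chance variable has its own value variable as a child, and at most one decision as an additional parent. Each decision is binary, has no parents and has one child. Chains are singly connected and have treewidth at most two. Our reductions use chains in which at most two payments are ever made.

**Lemma 1.** *Let $x_1,\dots,x_k,y_1,\dots,y_k\in[0,1/2]$ be rational. For $i=1,\dots,n$ and $d\in\{0,1\}$, let $p_{i,d},q_{i,d}\in\mathbb Q^k$ be nonnegative vectors such that $\sum_i\max_d\|p_{i,d}\|_1\le1$ and $\sum_i\max_d\|q_{i,d}\|_1\le1$. In polynomial time one can build a chain with $n$ decisions and 18 states per chance variable with the following property. Under the decisions $(d_1,\dots,d_n)$ we have $T=X+Y$, where $X$ and $Y$ are independent, $X$ pays $x_a$ with probability $\sum_ip_{i,d_i}(a)$, $Y$ pays $y_a$ with probability $\sum_iq_{i,d_i}(a)$, and each pays zero otherwise.*

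*Proof.* Let $\sigma_i=\max_d\|p_{i,d}\|_1$, $x_0=0$ and $p_{i,d}(0)=\sigma_i-\|p_{i,d}\|_1$. The chain has one chance variable for each stage $(i,a)$, with $1\le i\le n$ and $0\le a\le k$, in lexicographic order. Its state consists of a bit $d$ and two flags, each of which is *waiting*, *paying* or *done*. The bit is copied from the $i$th decision at stage $(i,0)$, and from the preceding state at all other stages.

Both flags start as waiting. A flag that is paying or done is done at the next stage. At stage $(i,a)$, the first flag moves from waiting to paying with probability

$$\frac{p_{i,d}(a)}{1-\sum_{j<i}\sigma_j-\sum_{b<a}p_{i,d}(b)},$$

where $0/0=0$, and then contributes $x_a$ to the reward of that stage. By induction, the denominator is the probability that the flag is still waiting. Hence it pays at stage $(i,a)$ with probability $p_{i,d_i}(a)$. The second flag is defined likewise from $q$ and $y$, with independent randomness. Each flag pays at most once, so $T\le1$. □

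The expected utility in such a chain is a bilinear function of the distributions of $X$ and $Y$, with kernel $u(x+y)$. The next lemma says that this kernel has infinite rank unless $u$ is an exponential polynomial. It is a version for intervals of a classical fact about Levi-Civita's functional equation (see [2]), and we include the standard argument.

**Lemma 2.** *If $u$ is not an exponential polynomial, then for every $k$ there are rationals $x_1,\dots,x_k,y_1,\dots,y_k\in[0,1/2]$ such that the matrix*

$$G_{ab}=u(x_a+y_b)-u(x_a)-u(y_b)+u(0)$$

*is nonsingular.*

*Proof.* Suppose this fails for some $k$. By continuity it fails for real points too. Then the translates $u(\cdot+y)$, $y\in[0,1/2]$, span a space $F$ of functions on $[0,1/2]$ of some finite dimension $r$. Take a basis $f_1,\dots,f_r$ consisting of translates, and write $u(x+y)=\sum_af_a(x)g_a(y)$. The $g_a$ are continuous and linearly independent. So there are smooth functions $\chi_b$, compactly supported in $(0,1/2)$, such that $\int g_a\chi_b$ is one if $a=b$ and zero otherwise. It follows that $f_b(x)=\int_0^1u(s)\chi_b(s-x)\,ds$ is smooth, and hence so is $u$.

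Being finite-dimensional, $F$ is closed under pointwise limits, and so it contains every derivative $u^{(j)}(\cdot+y)$. For each $y$, the derivatives of orders $0,\dots,r$ are therefore linearly dependent, and $u$ agrees with an exponential polynomial on $[y,y+1/2]$. The exponential polynomials obtained for $y=0,1/4,1/2$ agree on overlapping intervals. They are analytic, so they coincide, which contradicts the hypothesis. □

**Theorem 3.** *Let $u$ be a utility curve that is not an exponential polynomial. Unless FPT = W[1], no algorithm maximizes $\mathrm{E}[u(T)]$ with additive error $\epsilon$ in time polynomial in $N/\epsilon$, even on chains with 18 states. In particular, there is no FPTAS for $u$.*

*Proof.* We reduce from Multicolored Clique, which asks whether a vertex-colored graph has a clique with one vertex of each color. This problem is W[1]-hard in the number of colors [9]. Number the vertices, and introduce a 0/1 variable for each vertex and each edge joining different colors, $n$ variables in all. A multicolored clique is described by the following linear equations. One vertex is chosen in each color, and one edge for each pair of colors. For each ordered pair of colors, the number of the vertex chosen in the first color equals the number of the corresponding endpoint of the chosen edge. We obtain a system

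$$z(d):=\sum_{i=1}^nd_iv_i-c=0,\qquad d\in\{0,1\}^n.$$

Here $v_i,c\in\mathbb Z^{k-1}$ have entries of absolute value at most $n$, and $k$ depends only on the number of colors.

Take the points given by Lemma 2 for this $k$. Let $X$ and $Y$ be independent, paying $x_a$ and $y_a$ with probabilities $p_a$ and $q_a$, respectively, and zero otherwise. Write $\Phi(p,q)=\mathrm{E}[u(X+Y)]$. Let $p^\circ=q^\circ$ have all entries equal to $1/(2k)$. There are $\Phi^\circ\in\mathbb R$ and $g,g'\in\mathbb R^k$ such that

$$\Phi(p^\circ+v,q^\circ+w)=\Phi^\circ+g\cdot v+g'\cdot w+v^{\top}Gw.$$

The last entry of $g$ is $g_k=\mathrm{E}[u(x_k+Y)-u(Y)]$, with $Y$ distributed according to $q^\circ$. Since $u$ is nondecreasing, this is an average of nonnegative terms. If all of them vanished, the last row of $G$ would be zero. Thus $g_k>0$. Define linear maps $A,B:\mathbb R^{k-1}\to\mathbb R^k$ by

$$Bz=-G^{-1}(z,0),\qquad Az=\Big(z,\ -\frac{g\cdot(z,0)+g'\cdot Bz}{g_k}\Big).$$

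The last coordinate of $Az$ cancels the linear terms, so

$$\Phi(p^\circ+\theta Az,\ q^\circ+\theta Bz)=\Phi^\circ-\theta^2\|z\|_2^2.\tag{2}$$

Let the integer $\Lambda$ bound the absolute row sums of $A$ and $B$. Put $\theta=1/(8k\Lambda n^2)$ and

$$p_{i,d}=p^\circ/n+\theta A(dv_i-c/n),\qquad q_{i,d}=q^\circ/n+\theta B(dv_i-c/n).$$

All entries lie in $[1/(4kn),3/(4kn)]$. By (2), the decisions $d$ have value $\Phi^\circ-\theta^2\|z(d)\|_2^2$. Now replace each entry by a rational within $\tau<1/(4kn)$ of it, and apply Lemma 1. The partial derivatives of $\Phi$ lie in $[0,u(1)]$, so the value of any strategy changes by at most $2kn\tau u(1)$. We choose $\tau$ to make this less than $\theta^2/4$.

Run the supposed algorithm with $\epsilon=\theta^2/2$. If the system has a solution, the returned strategy satisfies $\mathrm{E}\|z(d)\|_2^2<1$. If it has none, every strategy satisfies $\mathrm{E}\|z(d)\|_2^2\ge1$. This expectation is easy to compute exactly, since the decisions are independent.

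It remains to bound the time. We find the points by enumerating rational tuples and accuracies until a determinant is certified to be nonzero. This search, and the computation of $\Lambda$ and of positive lower bounds on $|\det G|$ and $g_k$, take time depending only on $k$. Both $1/\tau$ and $1/\epsilon$ can be taken to be at most $f(k)n^4$ for a computable $f$. So the whole procedure is a fixed-parameter algorithm for Multicolored Clique. □

For criteria with a kink or a jump we can be quantitative. We use the following consequence of the quasi-linear PCP theorem [8] and the linear-size reductions of [17]. There are a constant $c_0>0$ and a polynomial-time map from 3-CNF formulas with $n$ clauses to pairs consisting of an integer $K$ and a multigraph with $M\le n(\log n)^{O(1)}$ edges. If the formula is satisfiable, some cut has at least $K$ edges. Otherwise every cut has fewer than $K-c_0M$ edges. The exponential time hypothesis (ETH) implies that satisfiability of such formulas cannot be decided in time $2^{o(n)}$ [12].

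**Theorem 4.** *Let $0<\gamma<1/2$ and consider chains with 18 states. Under ETH, neither $\mathrm{CVaR}_\beta$ nor $\mathrm{E}[\min(T,1/2)]$ can be maximized with additive error $\epsilon$ in time $N^{O(\epsilon^{-1/2+\gamma})}$, and the target problem cannot be solved in time $N^{O(\epsilon^{-1+\gamma})}$. Unless P = NP, none of the three can be solved in time polynomial in $N/\epsilon$.*

*Proof.* Take a multigraph as above, with one decision $d_v\in\{-1,1\}$ per vertex. Create $L=2M$ slots, two for each edge. Slot $j$ records the endpoints $a_j,b_j$ of its edge and a sign $\sigma_j$, and the two slots of an edge have opposite signs. Let $h=1/(10(L+1))$.

Draw $j,j',\xi,\xi'$ independently. The slots $j,j'$ are uniform, and each of $\xi,\xi'$ equals $-2$ with probability $1/3$ and $1$ with probability $2/3$. Set

$$X=h\big(5j+\sigma_jd_{a_j}\xi\big),\qquad Y=h\big(5(L+1-j')+\sigma_{j'}d_{b_{j'}}\xi'\big).$$

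Both lie in $[0,1/2]$. Grouping the slots by $a_j$ for $X$, and by $b_{j'}$ for $Y$, puts their distributions in the form required by Lemma 1. In the resulting chain,

$$T-\tfrac12=h\big(5(j-j')+\sigma_jd_{a_j}\xi+\sigma_{j'}d_{b_{j'}}\xi'\big).$$

Condition on $j$ and $j'$. If $j\ne j'$, the sign of $T-1/2$ is that of $j-j'$. Since $\xi$ and $\xi'$ have mean zero, neither $\mathrm{E}[(1/2-T)_+]$ nor $P(T\ge1/2)$ then depends on $d$. If $j=j'$, there are two cases.

- If the edge is not cut, $T-1/2=\pm h(\xi+\xi')$, with opposite signs in its two slots. The sum $\xi+\xi'$ equals $-4,-1,2$ with probabilities $1/9,4/9,4/9$. Hence $\mathrm{E}[(1/2-T)_+]=8h/9$ in both slots, while $P(T\ge 1/2)$ is $4/9$ in one and $5/9$ in the other.
- If the edge is cut, $T-1/2$ equals $-3h,0,3h$ with probabilities $2/9,5/9,2/9$. Hence $\mathrm{E}[(1/2-T)_+]=6h/9$ and $P(T\ge 1/2)=7/9$ in both slots.

Therefore, for numbers $c_1,c_2$ that do not depend on $d$,

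$$\mathrm{E}[(\tfrac12-T)_+]=c_1-\frac{4h}{9L^2}\,\mathrm{cut}(d),\qquad P(T\ge\tfrac12)=c_2+\frac{5}{9L^2}\,\mathrm{cut}(d).$$

Note that $\min(T,1/2)=1/2-(1/2-T)_+$. For CVaR, let $\rho=\min(\beta,1-\beta)$ and add a stage at the start of the chain. With probability $1-\rho$ this stage pays $1/2$ and uses up both flags, and otherwise it leaves them waiting. The maximum in (1) is then attained at $t=1/2$ under every strategy. So the CVaR of the new chain is $1/2-(\rho/\beta)\mathrm{E}[(1/2-X-Y)_+]$.

For these two criteria, an additive error $\epsilon=\Theta(M^{-2})$ with a small enough constant gives a strategy whose expected cut is within $c_0M$ of the maximum. This decides satisfiability. For the target problem with $t=1/2$, the same holds with $\epsilon=\Theta(M^{-1})$. Indeed, $T-1/2$ is a multiple of $h$, so lowering the target by $\epsilon<h$ has no effect. Since $N=M^{O(1)}$, the running times excluded under ETH would be $2^{O(M^{1-\gamma}\log M)}=2^{o(n)}$, and a time polynomial in $N/\epsilon$ would be polynomial in $n$. □

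## 4 PROPAGATING PARTIAL STRATEGIES

Both of our algorithms follow the scheme of [16], which propagates sets of candidates over a tree decomposition and prunes them at every node. The difference is that a candidate is now described by a table of measures rather than by a table of numbers.

In polynomial time one can find a rooted binary tree decomposition with bags of size at most $3\omega+3$, with $m=N^{O(1)}$ nodes and with $H=O(\log N)$ levels [5]. Assign each probability table, reward table and decision to a node whose bag contains all the variables it involves (for a decision, itself and its parents). A *partial strategy* at node $i$ consists of pure policies for the decisions assigned to the subtree rooted at $i$. Let $T_i$ be the sum of the rewards assigned to that subtree. Let $\mathcal Y_i$ be the intersection of the bags of $i$ and its parent, which is empty at the root.

Fix a partial strategy $s$ at $i$ and an assignment $\mathbf y$ to $\mathcal Y_i$. Each extension of $\mathbf y$ to the variables in the bags of the subtree has a *weight*, namely the product of the probabilities and policies assigned to the subtree. Let $\mu^s_{\mathbf y}$ be the measure that places each such weight at the corresponding value of $T_i$. Given pure policies $o$ for the other decisions, define $\nu^o_{\mathbf y}$ in the same way from the rest of the tree and from $T-T_i$.

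Call $\mathbf y$ *live* if it extends to a possible outcome. This can be tested by computing its probability under uniform policies. The two sides of the tree share only the variables $\mathcal Y_i$, so the distribution of $T$ under the strategy $(s,o)$ is

$$\sum_{\mathbf y\text{ live}}\mu^s_{\mathbf y}*\nu^o_{\mathbf y},\tag{3}$$

where $*$ denotes convolution.

For live $\mathbf y$, both measures are supported in $[0,1]$. This is because an extension of positive weight on one side, joined with the other side of a possible outcome, is again a possible outcome. Positive weights and positive rewards are at least $2^{-N}$, and the total mass $|\mu^s_{\mathbf y}|$ is at most $\kappa^N$.

**Algorithm 1** Propagating Partial Strategies

**Require:** A diagram, a tree decomposition as above, and a rule that says when one partial strategy *represents* another (each represents itself)
**Ensure:** A list of pure strategies

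1. **for each** node $i$, in order of decreasing depth, **do**
2. &emsp;let $\mathcal B_i$ contain all combinations of one member of $\mathcal C_j$ for each child $j$ with pure policies for the decisions assigned to $i$
3. &emsp;let $\mathcal C_i$ be empty
4. &emsp;**for each** $s\in\mathcal B_i$, insert $s$ into $\mathcal C_i$ unless a member of $\mathcal C_i$ represents it
5. **end for**
6. **return** the set $\mathcal C_i$ of the root

A node is assigned a bounded number of decisions, each with a bounded number of pure policies. Hence $|\mathcal B_i|=O(\max_j|\mathcal C_j|^2)$. If the rule can be tested in polynomial time, the running time is polynomial in $N/\epsilon$ and $\max_j|\mathcal C_j|$.

**Lemma 5.** *Every pure strategy can be turned into a member of the returned list in $m$ steps, one for each node in the order of processing. The step for node $i$ replaces the current partial strategy at $i$ by a member of $\mathcal C_i$ that represents it.*

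*Proof.* After the step for a node $j$, the partial strategy at $j$ belongs to $\mathcal C_j$. It stays unchanged until the parent of $j$ is processed, because the nodes processed in between have subtrees disjoint from that of $j$. So when a node $i$ is reached, the partial strategy at $i$ belongs to $\mathcal B_i$, and line 4 provides a representative. □

## 5 THE CURVES THAT ADMIT A FULLY POLYNOMIAL SCHEME

Let the utility curve $u$ be an exponential polynomial, and let $r$ be the order of its minimal differential equation. As in [14], finitely many generalized moments of a reward then determine its effect on the expected utility. Some care is needed to obtain a relative error, since these moments enter with both signs and MEU may be exponentially small.

Let $\varphi_0,\dots,\varphi_{r-1}$ be the solutions of the equation such that, for $b<r$, the derivative $\varphi_a^{(b)}(0)$ is one if $a=b$ and zero otherwise. By uniqueness of solutions,

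$$u(x+z)=\sum_{a<r}\varphi_a(x)\,u^{(a)}(z).\tag{4}$$

Since $u$ is analytic, nondecreasing and nonconstant, it is positive on $(0,1]$. Let $\ell$ be its order of vanishing at zero, with $\ell=0$ if $u(0)>0$. Write $\bar a=\min(a,\ell)$. There is an integer $C\ge1$ such that, for $x,z\in[0,1]$ and with $0^0=1$,

$$|\varphi_a(x)|\le Cx^{\bar a},\qquad |u^{(a)}(z)|\le Cz^{\ell-\bar a},\qquad x^\ell\le Cu(x).\tag{5}$$

Given $0<\eta\le1/2$, we can compute in time polynomial in $1/\eta$ rational polynomials $\psi_a$ and $\tilde u$ of degree $O(\log(1/\eta))$ such that, on $[0,1]$,

$$|\varphi_a(x)-\psi_a(x)|\le\eta x^{\bar a},\qquad|u(x)-\tilde u(x)|\le\eta x^\ell.$$

It suffices to truncate the Taylor series and round their coefficients, keeping the initial zero coefficients. The coefficients follow by recurrence from the differential equation. The equation in turn is obtained from a linear system with matrix $(u^{(a+b)}(0))_{a,b<r}$, which is nonsingular by minimality. Finite differences give the required derivatives at zero to any accuracy $\eta^{O(1)}$.

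For a measure $\mu$ on $[0,1]$, let $M_a(\mu)=\int x^{\bar a}d\mu$. The *signature* of $\mu$ records, for each $a<r$, either the fact that $M_a(\mu)=0$ or the two integers

$$e_a=\lfloor\log_2M_a(\mu)\rfloor\qquad\text{and}\qquad\Big\lfloor\frac{1}{\eta2^{e_a}}\int\psi_a\,d\mu\Big\rfloor.$$

In this section, $s'$ represents $s$ if $\mu^s_{\mathbf y}$ and $\mu^{s'}_{\mathbf y}$ have the same signature for every live $\mathbf y$. This can be tested in polynomial time. Indeed, the moments of $\mu^s_{\mathbf y}$ up to any degree $k$ are computed exactly by variable elimination over the ring $\mathbb Q[\lambda]/(\lambda^{k+1})$, with each reward $x$ contributing the factor $e^{\lambda x}$.

**Lemma 6.** *If $s'$ represents $s$, then for every $o$ we have $\mathrm{E}_{(s',o)}[u(T)]\ge(1-4rC^2\eta)\,\mathrm{E}_{(s,o)}[u(T)]$.*

*Proof.* Fix a live $\mathbf y$, and write $\mu,\mu',\nu$ for the measures of $s,s',o$. We claim that

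$$\Big|\int\varphi_a\,d\mu-\int\varphi_a\,d\mu'\Big|\le4\eta M_a(\mu).$$

If $M_a(\mu)=0$, both integrals vanish by (5). Otherwise the difference is at most $\eta2^{e_a}+\eta M_a(\mu)+\eta M_a(\mu')$, where $2^{e_a}\le M_a(\mu)$ and $M_a(\mu')\le2M_a(\mu)$. This proves the claim. By (4) and (5),

$$\begin{aligned}\Big|\int u\,d(\mu*\nu)-\int u\,d(\mu'*\nu)\Big|&\le4\eta C\sum_{a<r}\iint x^{\bar a}z^{\ell-\bar a}\,d\mu(x)\,d\nu(z)\\&\le4\eta Cr\iint(x+z)^\ell\,d\mu(x)\,d\nu(z)\\&\le4\eta C^2r\int u\,d(\mu*\nu).\end{aligned}$$

The last step uses that $\mu*\nu$ is supported in $[0,1]$. Summing over $\mathbf y$ as in (3) gives the result. □

This yields the characterization.

**Theorem 7.** *Let $u$ be a utility curve. If $u$ is an exponential polynomial, there is an FPTAS for $u$ on diagrams of bounded treewidth and bounded cardinality. Otherwise there is none, already for $\omega=2$ and $\kappa=18$, unless FPT = W[1].*

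*Proof.* The second statement is Theorem 3. For the first, run Algorithm 1 with $\eta=\epsilon/(8rC^2(m+1))$, and output the member of the list that maximizes $\mathrm{E}[\tilde u(T)]$. By Lemmas 5 and 6, some member has expected utility at least $(1-4rC^2\eta)^m\,\mathrm{MEU}$. Since $|u-\tilde u|\le C\eta u$, the final selection loses at most a further factor $1-2C\eta$. So the output has expected utility at least $(1-\epsilon/2)\mathrm{MEU}\ge\mathrm{MEU}/(1+\epsilon)$.

A nonzero $M_a(\mu)$ lies between $2^{-N(\ell+1)}$ and $\kappa^N$, so $e_a$ takes $O(N)$ values. The second integer takes $O(1/\eta)$ values, because $|\int\psi_a\,d\mu|\le(C+1)2^{e_a+1}$. Hence every $\mathcal C_i$ has at most $(O(N/\eta))^{r\kappa^{3\omega+3}}$ members, which is polynomial in $N/\epsilon$. □

## 6 ONE LIST FOR ALL RISK ATTITUDES

For other criteria we approximate the whole distribution of $T$. We use the *stop-loss distance* of actuarial mathematics,

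$$\Delta(\mathcal S,\mathcal S')=\sup_{t\in\mathbb R}\big|\mathrm{E}_{\mathcal S}[(T-t)_+]-\mathrm{E}_{\mathcal S'}[(T-t)_+]\big|.$$

Since $0\le T\le1$, the supremum can be restricted to $t\in[0,1]$.

Allowing an error of $\epsilon/m$ at every node would leave too many candidates. Instead, we allow an error proportional to the expected reward of the subtree. The subtrees at one level are disjoint, so the error then grows with the number of levels rather than the number of nodes, as in merge-and-reduce constructions of geometric summaries [1].

We first round the rewards. Let $h=2^{-J}$ be the largest power of two not exceeding $\epsilon^2/16$. Given the outcome, round each reward independently to one of the neighboring multiples of $h$, preserving its mean. Let $\tilde T$ be the rounded total. Rounding a reward $x$ adds variance at most $hx$, so under every strategy

$$\mathrm{E}|\tilde T-T|\le\sqrt h\le\epsilon/4.\tag{6}$$

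In this section $\mu^s_{\mathbf y}$ and $\nu^o_{\mathbf y}$ refer to the rounded rewards. Their masses and first moments are unchanged, and (3) now gives the distribution of $\tilde T$. They are supported on the multiples of $h$ in $[0,N]$, so variable elimination computes them exactly in time polynomial in $N/\epsilon$.

Write $\pi_\mu(t)=\int(x-t)_+\,d\mu(x)$, and set $\alpha=1+\epsilon/(4m)$ and $\delta=\epsilon/(8H)$. We now say that $s'$ represents $s$ if, for every live $\mathbf y$, the measures $\mu=\mu^s_{\mathbf y}$ and $\mu'=\mu^{s'}_{\mathbf y}$ satisfy

$$\alpha^{-1}|\mu|\le|\mu'|\le\alpha|\mu|\qquad\text{and}\qquad\max_{0\le t\le1}|\pi_\mu(t)-\pi_{\mu'}(t)|\le\delta\,\pi_\mu(0).\tag{7}$$

The maximum is attained at a multiple of $h$, so the rule can be tested in polynomial time.

**Lemma 8.** *For every pure strategy $\mathcal S$, the list returned by Algorithm 1 contains a strategy $\mathcal S'$ with $\Delta(\mathcal S,\mathcal S')\le\epsilon$.*

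*Proof.* Fix $t\in[0,1]$, and consider the step of Lemma 5 at node $i$. By (3),

$$\mathrm{E}[(\tilde T-t)_+]=\sum_{\mathbf y\text{ live}}\int\pi_{\mu^s_{\mathbf y}}(t-z)\,d\nu^o_{\mathbf y}(z).$$

For $z>t$ we have $\pi_\mu(t-z)=\pi_\mu(0)+(z-t)|\mu|$. Hence (7) implies, for all $z\ge0$,

$$|\pi_\mu(t-z)-\pi_{\mu'}(t-z)|\le\delta\pi_\mu(0)+(\alpha-1)z|\mu|.$$

Integrating and summing, we find that the step changes $\mathrm{E}[(\tilde T-t)_+]$ by at most

$$\delta\,\mathrm{E}[T_i]+(\alpha-1)\mathrm{E}[T-T_i]\le\delta w_i+\alpha-1.$$

Here the expectations are taken just before the step, and $w_i$ denotes $\mathrm{E}[T_i]$ at that moment.

Let $j\ne i$ be a node at the same level as $i$. Its subtree is disjoint from that of $i$. Therefore $\mathrm{E}[T_j]$ is a linear combination of the masses $|\mu^s_{\mathbf y}|$ at $i$, over live $\mathbf y$, with nonnegative coefficients that depend only on $o$. So the step at $i$ multiplies $\mathrm{E}[T_j]$ by at most $\alpha$. Before the first step of a level, the expectations $\mathrm{E}[T_j]$ of its nodes add up to at most $\mathrm{E}[T]\le1$. Thus the numbers $w_j$ of that level add up to at most $\alpha^m\le2$.

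The total change over all steps is at most $2H\delta+m(\alpha-1)=\epsilon/2$. Applying (6) to the first and the last strategy completes the proof. □

To bound the size of the lists we use a theorem of Bronshtein [6]. For $0<\eta\le1$, the convex 1-Lipschitz functions from $[0,1]$ to $[-1,1]$ can be partitioned into $2^{O(\eta^{-1/2})}$ classes of diameter at most $\eta$ in the uniform norm. Our functions can be steep near zero, so we apply the theorem on dyadic intervals.

**Lemma 9.** *Let $J\ge1$ and $0<\eta\le1/2$. The convex nonincreasing functions $f:[0,1]\to[0,1]$ that are affine on $[0,2^{-J}]$ can be partitioned into $2^{O(\sqrt{J/\eta}+J\log(1/\eta))}$ classes of diameter at most $\eta$ in the uniform norm.*

*Proof.* First classify the functions by $\lfloor f(0)/\eta\rfloor$ and by $b_j=\lfloor f(2^{-j})/\eta\rfloor$ for $j=1,\dots,J+1$. This gives $2^{O(J\log(1/\eta))}$ classes, each of diameter at most $\eta$ on $[0,2^{-J}]$.

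Fix one class. For $1\le j\le J$, let $I_j=[2^{-j},2^{-j+1}]$ and $L_j=2\eta(b_{j+1}-b_j+1)$. By convexity and monotonicity, $f$ is no steeper on $I_j$ than its chord over $[2^{-j-1},2^{-j}]$, whose slope has absolute value at most $2^jL_j$. After rescaling $I_j$ to unit length, the function $(f-\eta b_j)/L_j$ is thus convex, 1-Lipschitz and bounded by one in absolute value. Bronshtein's theorem splits the class into $2^{O(\sqrt{L_j/\eta})}$ parts of diameter at most $\eta$ on $I_j$.

Take the common refinement over all $j$. Since $\sum_jL_j\le2+2\eta J$, the Cauchy–Schwarz inequality gives $\sum_j\sqrt{L_j/\eta}=O(\sqrt{J/\eta}+J)$. □

**Theorem 10.** *For diagrams of bounded treewidth and bounded cardinality, one can compute in time*

$$(N/\epsilon)^{O(1)}\cdot2^{O\left(\sqrt{\epsilon^{-1}\log(1/\epsilon)\log N}\right)}$$

*a list of pure strategies such that every pure strategy is within stop-loss distance $\epsilon$ of a member of the list. The running time is bounded both by $(1/\epsilon)^{O(1/\epsilon)}N^{O(1)}$ and by $N^{O(\epsilon^{-1/2})}$.*

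*Proof.* By Lemma 8, it suffices to bound $|\mathcal C_i|$. Classify the measures $\mu$ that can occur by $\lfloor\log_\alpha|\mu|\rfloor$ and by $e=\lfloor\log_2\pi_\mu(0)\rfloor$, using a special symbol when the argument is zero. There are $(N/\epsilon)^{O(1)}$ possibilities. When $\pi_\mu(0)>0$, refine by the class of $\pi_\mu/2^{e+1}$ in Lemma 9, with $\eta=\delta/2$. The lemma applies because $\mu$ has no mass in $(0,h)$.

Any two measures in the same class satisfy (7). So any two members of $\mathcal C_i$ differ in the class of $\mu^s_{\mathbf y}$ for at least one of the boundedly many live $\mathbf y$. Since $J=O(\log(1/\delta))$, we have $J\log(1/\delta)=O(\delta^{-1/2})$. Therefore

$$|\mathcal C_i|\le(N/\epsilon)^{O(1)}\,2^{O(\sqrt{J/\delta})}.$$

The first bound follows from $J=O(\log(1/\epsilon))$ and $1/\delta=O(\epsilon^{-1}\log N)$.

The second bound follows from $\sqrt{ab}\le a+b$, with $a=\epsilon^{-1}\log(1/\epsilon)$ and $b=\log N$. The third follows from the first when $\epsilon\ge N^{-2}$. When $\epsilon<N^{-2}$, we use instead that there are only $2^{O(N)}\le2^{O(\epsilon^{-1/2})}$ partial strategies. □

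**Corollary 11.** *For diagrams of bounded treewidth and bounded cardinality, each of the following can be done in time $f(\epsilon)N^{O(1)}$ for a computable function $f$.*

1. *Maximizing $\mathrm{E}[u(T)]$ with additive error $\epsilon$, for any fixed utility curve $u$. If $u$ is concave and Lipschitz, time $N^{O(\epsilon^{-1/2})}$ also suffices.*
2. *Maximizing $\mathrm{CVaR}_\beta$ with additive error $\epsilon$. Time $N^{O(\epsilon^{-1/2})}$ also suffices.*
3. *Solving the target problem. Time $N^{O(\epsilon^{-1})}$ also suffices.*

*Under ETH, none of these powers of $\epsilon$ can be improved.*

*Proof.* Suppose that $g(x)=c+\int(x-t)_+\,d\lambda(t)$ on $[0,1]$, where $\lambda$ is a signed measure of total variation at most $W\ge1$. Then the expectations of $g(T)$ under two strategies differ by at most $W\Delta$. So the list of Theorem 10, computed with accuracy $\epsilon/(4W)$, contains a strategy that maximizes $\mathrm{E}[g(T)]$ to within $\epsilon/4$. The function $g$ is $W$-Lipschitz. We can therefore evaluate each member to within $\epsilon/8$ by rounding the rewards down to multiples of $\epsilon/(16WN)$ and computing the distribution of their sum. Selecting the best member gives additive error $\epsilon/2$.

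A concave Lipschitz curve has this form with $W=O(1)$, since $\lambda$ consists of an atom $u'(0)$ at zero and the measure $u''$. For an arbitrary curve, refine a uniform grid until the values of $u$ at consecutive points are certified to differ by less than $\epsilon/8$. Interpolating accurate rational approximations of these values gives a piecewise linear $g$ within $\epsilon/4$ of $u$, with $W$ depending only on $\epsilon$. This proves part 1.

For part 2, the identity $(t-T)_+=(T-t)_+-T_++t$ and (1) show that the CVaRs of two strategies differ by at most $2\Delta/\beta$. Changing $T$ by at most $\eta$ changes CVaR by at most $\eta$. So the same procedure applies with $W=2/\beta$.

For part 3, take $g(x)=\epsilon^{-1}\big((x-t+\epsilon)_+-(x-t)_+\big)$. This function lies between the indicators of $x\ge t$ and of $x\ge t-\epsilon$, and has $W=2/\epsilon$. The list is therefore computed with accuracy $\epsilon^2/8$.

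The last statement is Theorem 4. □

## 7 CONCLUSION

For a risk-neutral decision maker, the number of value variables has no bearing on whether a diagram of bounded treewidth and cardinality admits a fully polynomial-time approximation scheme. We have shown that, assuming FPT $\ne$ W[1], the scheme extends to many value variables exactly when the utility curve is an exponential polynomial. For every other curve, two random payments along a chain already rule it out. A single list of strategies nevertheless serves all continuous curves and the usual tail criteria, and it can be computed in time polynomial in the diagram, with a degree that does not depend on the accuracy.

The guarantees of Section 6 are additive. They give relative guarantees when $u(0)>0$, but we have not settled relative approximation for general curves with $u(0)=0$. For CVaR, we have determined the best power of $\epsilon$ in a running time of the form $N^{O(\epsilon^{-c})}$, but not the best $f$ in a running time of the form $f(\epsilon)N^{O(1)}$. Finally, the degrees of our polynomials are exponential in the treewidth, so the algorithms are mainly of theoretical interest.
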